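# Nonparametric Estimation of Polynomial and Smooth Functionals in Gaussian White Noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $y_j=x_j+\sigma z_j$ be the coefficients of a signal observed in Gaussian white noise, with $|x_j|\le j^{-p}$. We find the optimal rates of convergence for polynomials of every degree and for Hölder smooth functionals of every order, smoothness being measured in the norm $(\sum j^qx_j^2)^{1/2}$. The two-point bound and the hypercube bound turn out to be the first two members of an infinite sequence of lower bounds. The $k$th has order
$$\sigma^{k^2(2p-q-1)/(2kp-1)},$$
and it is the largest when $1/k$ is the reciprocal nearest to $p$. Thus the known elbow at $p=3/4$ is followed by elbows at $5/12,\ 7/24,\ 9/40,\dots$ The same exponents give the rate of every nonlinear smooth integral functional under long-memory noise.

In $\mathbb R^d$, we show that the sample size needed for bounded polynomials of degree $k$ is of order $d^{1-1/k}$, and that a smoothness class can be estimated from $o(d)$ observations exactly when it is quasi-analytic. Finally, we give a quartic functional which can be estimated at rate $\sigma$, though not by polynomial estimators of any fixed degree.

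**Key Words and Phrases:** Polynomial functionals, Smooth functionals, Minimax risk, Elbow phenomenon, Hypercube method, Random tensors, Long memory, Quasi-analytic classes.

## 1. Introduction

Suppose that a signal in Gaussian white noise has been expanded in an orthonormal basis, so that the data are
$$y_j=x_j+\sigma z_j\qquad(j=1,2,\dots),\tag{1.1}$$
with $z_j$ independent standard normal, and that $x$ lies in the hyperrectangle
$$\Sigma=\{x:\ |x_j|\le j^{-p}\}.\tag{1.2}$$
The difficulty of estimating a functional $T$ is measured by
$$r(T)=\inf_{\hat T}\sup_{x\in\Sigma}\big(E_x(\hat T-T(x))^2\big)^{1/2}.$$
We call this root mean squared error the risk. For a class $\mathcal F$ of functionals, put $r(\mathcal F)=\sup_{T\in\mathcal F}r(T)$.

Fan (1988, 1991) studied $\|x\|^2=\sum j^qx_j^2$. Its optimal rate is the larger of $\sigma$ and $\sigma^{4(2p-q-1)/(4p-1)}$. The first term comes from a one-dimensional subproblem, and the second from testing the origin against the vertices of a hypercube; see also Bickel and Ritov (1988) and Donoho and Nussbaum (1990). Does a functional of higher degree meet new obstructions? And are estimators of the same degree still good enough?

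For $q=0$, Ibragimov *et al* (1986) and Nemirovski (2000) gave sharp conditions for efficient estimation of smooth functionals, with Hilbert–Schmidt assumptions on the derivatives when the smoothness is high. Koltchinskii and Zhilova (2021) found the optimal rate for Hölder classes of functionals on a Euclidean ball. For densities, Birgé and Massart (1995) and Kerkyacharian and Picard (1996) showed that smooth integral functionals have the rate of $\int f^2$. In these results the rate is set by a linear term, a quadratic term or a Taylor remainder. We show that in general it can be set by a term of any degree.

Assume throughout that $-1<q<2p-1$, and put
$$\beta=p-\frac{q+1}2,\qquad\text{so that }0<\beta<p.$$
Let $\mathcal H$ be the Hilbert space with norm $\|\cdot\|$. We consider two classes of functionals.

* $\mathcal P_K$ consists of the polynomials $\sum_{k=1}^KB_k(x,\dots,x)$, where $B_k$ is a symmetric $k$-linear form with $|B_k(u_1,\dots,u_k)|\le\prod\|u_i\|$.
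* For $\gamma=K+\delta$, with $K\ge0$ an integer and $0<\delta\le1$, $\mathcal F_\gamma$ consists of the $K$ times Fréchet differentiable functionals on $\mathcal H$ with $\|D^kT\|\le1$ for $0\le k\le K$ and $\|D^KT(x)-D^KT(x')\|\le\|x-x'\|^\delta$. The norms are operator norms.

The answers are expressed through the exponents
$$a_k=\frac{k\beta}{p-1/(2k)}=\frac{k^2(2p-q-1)}{2kp-1}\quad\text{if }2kp>1,\qquad a_k=\infty\quad\text{otherwise}.\tag{1.3}$$
Fan's exponent is $a_2$. His critical dimension solves $\sqrt n\,(A_n/\sigma)^2\asymp1$, where $A_n=n^{-p}$. Ours solves $\sqrt n\,(A_n/\sigma)^k\asymp1$.

The latter equation is familiar from moment matching for $\sum x_j^k$ (Lepski *et al* (1999)). But for $k\ge3$ that polynomial is negligible on a large hypercube, compared with its size on the circumscribed ball, so it does not give the bound we need for $\mathcal P_K$. We use a polynomial with random coefficients and a prior adapted to them. A random construction with the same exponent $1-1/k$ occurs in query complexity (Tal (2020), Sherstov *et al* (2021)).

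**Contents of Paper:** Section 2 constructs the estimators. Section 3 gives the lower bounds and the main result, Theorem 2. Section 4 finds the rates of individual integral functionals. Section 5 treats a ball whose dimension may exceed the sample size. Section 6 shows that polynomial estimators, although optimal for the class $\mathcal P_K$, can fail for a particular member. Proofs are in Section 7.

Except in Section 5, rates refer to $\sigma\to0$. Constants $c,C$ may depend on $p,q,k,K,\gamma$, and in Section 4 on the integrand.

## 2. Truncation estimators of higher degree

For $l\ge0$, let $I_l=\{j:2^l\le j<2^{l+1}\}$, and let $x_{[l]}$ be the restriction of $x$ to $I_l$. It is useful to have a second norm,
$$\|x\|_*=\sum_{l\ge0}2^{l/2}\max_{j\in I_l}j^{q/2}|x_j|\ \ge\ \|x\|.$$
Every $x\in\Sigma$ satisfies
$$\|x_{[l]}\|_*\le2^{-l\beta}.\tag{2.1}$$
Call a symmetric $k$-linear form $B$ *tame* if
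$$|B(u_1,\dots,u_k)|\le\|u_1\|\,\|u_2\|_*\cdots\|u_k\|_*.\tag{2.2}$$
The forms defining $\mathcal P_K$ are tame. The weaker condition (2.2) will also cover integrals.

Let $\zeta^{(1)},\dots,\zeta^{(k)}$ be independent artificial white noises with average $\bar\zeta$. Then the sequences $y^{(i)}=y+\sigma\sqrt k(\zeta^{(i)}-\bar\zeta)$ are independent observations of $x$ at noise level $\sigma\sqrt k$. This randomization can be removed at the end by conditioning on $y$, which does not increase the risk.

For a vector of levels $\mathbf l=(l_1,\dots,l_m)$, put $|\mathbf l|=\sum l_i$ and
$$\kappa(\mathbf l)=\sigma^m\,2^{p|\mathbf l|-\frac12\max l_i}.\tag{2.3}$$
This will bound the ratio of noise to signal in an interaction of $m$ blocks. Let $\mathcal L$ be the finite set of $\mathbf l=(l_1,\dots,l_k)$ such that $2^{-\beta\max l_i}\ge\sigma$, and $\kappa(\mathbf l_J)\le1$ for every nonempty subvector $\mathbf l_J$. We estimate $B(x,\dots,x)$ by
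$$\hat B=\sum_{\mathbf l\in\mathcal L}B\big(y^{(1)}_{[l_1]},\dots,y^{(k)}_{[l_k]}\big).\tag{2.4}$$
Non-rectangular truncation was used for $\int f^3$ by Kerkyacharian and Picard (1996).

**Proposition 2.1:** *For every tame $k$-linear form $B$, the maximum risk of (2.4) over $\Sigma$ is at most $C\sigma^{\min(1,a_1,\dots,a_k)}$.*

For a smooth functional we follow Ibragimov *et al* (1986): we expand around a pilot estimate, and estimate the Taylor polynomial from independent data.

**Theorem 1:** *We have*
$$r(\mathcal P_K)\le C\sigma^{\min(1,a_1,\dots,a_K)},\qquad r(\mathcal F_\gamma)\le C\sigma^{\min(1,\,\gamma\beta/p,\,a_1,a_2,\dots)}.$$

## 3. Testing a hypercube against a random set of its vertices

The origin is not a useful null hypothesis when $k\ge3$. It can be told from the vertices by $\sum y_j^2$ as soon as $\sqrt n(A/\sigma)^2$ is large. We therefore put both priors on the vertices.

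Take $k$ groups of $n$ coordinates, and write a vertex of $[-A,A]^{kn}$ as $x=A(u^{(1)},\dots,u^{(k-1)},v)$. Under both hypotheses the $u^{(s)}$ are independent uniform sign vectors. Let
$$\theta=n^{-(k-1)/2}\,u^{(1)}\otimes\cdots\otimes u^{(k-1)},$$
which is a unit vector. Let $G_1,\dots,G_n$ be independent standard Gaussian arrays of the same shape as $\theta$. They are known to the statistician. Consider
$$H_0:\ v\text{ is uniform and independent of the rest}\quad\leftrightarrow\quad H_1:\ v_i=\operatorname{sgn}\langle G_i,\theta\rangle\quad(i\le n).\tag{3.1}$$
The two priors are separated by the polynomial
$$P_G(x)=n^{-1/2}\sum_{i=1}^nx^{(k)}_i\,\big\langle G_i,\ x^{(1)}\otimes\cdots\otimes x^{(k-1)}\big\rangle,\tag{3.2}$$
whose operator norm stays bounded as $n$ grows.

**Lemma 3.1:** *Let $k\ge2$ and $n\ge700$. There is a symmetric $k$-linear form $B$ on $\mathbb R^{kn}$, of Euclidean operator norm at most $1$, with the following property. Whenever*
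$$(A/\sigma)^2\le10^{-3}n^{-1/k},\tag{3.3}$$
*every estimator of $B(x,\dots,x)$ has maximum risk at least $(A\sqrt n)^k/(20k)$ over $\{-A,A\}^{kn}$.*

The Taylor remainder needs a second bound. It is a version of the packing argument of Nemirovski (2000) and Koltchinskii and Zhilova (2021).

**Lemma 3.2:** *Let $n\ge23$ and $A\le\sigma/4$. There are a set $V\subset\{-1,1\}^n$, with Euclidean distances at least $\sqrt n$ between its points, and signs $(s_v)_{v\in V}$, such that every estimator of $s_v$ from $Av+\sigma z$ has maximum risk at least $2^{-1/2}$.*

These bounds match Theorem 1.

**Theorem 2:** *For all $-1<q<2p-1$, $K\ge1$ and $\gamma>0$,*
$$r(\mathcal P_K)\asymp\sigma^{\min(1,a_1,\dots,a_K)},\qquad r(\mathcal F_\gamma)\asymp\sigma^{\min(1,\,\gamma\beta/p,\,a_*)},\tag{3.4}$$
*where*
$$a_*=\min_{k\ge1}a_k=\frac{2\beta}{p^2-\Delta(p)^2},\qquad\Delta(p)=\min_{k\ge1}\Big|p-\frac1k\Big|.$$
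*Moreover, for each $k\ge2$ with $2kp>1$, there is one homogeneous polynomial $T\in\mathcal P_k$, not depending on $\sigma$, with $r(T)\ge c\sigma^{a_k}$.*

The hardest degree changes from $k$ to $k+1$ at $p=\frac12(\frac1k+\frac1{k+1})$, whatever $q$ may be. Every row of the following table, and of its continuation, is the optimal exponent for some parameters, since $a_*<1$ when $\beta$ is small.

**Table 3.1: The hardest degree**

| range of $p$ | degree | $a_*$ |
|---|---|---|
| $p\ge3/4$ | 1 | $2\beta/(2p-1)$ |
| $5/12\le p\le3/4$ | 2 | $8\beta/(4p-1)$ |
| $7/24\le p\le5/12$ | 3 | $18\beta/(6p-1)$ |
| $9/40\le p\le7/24$ | 4 | $32\beta/(8p-1)$ |

**Corollary 3.1:** *$r(\mathcal F_\gamma)=O(\sigma)$ if and only if $\gamma\beta\ge p$ and $2\beta\ge p^2-\Delta(p)^2$.*

For $q=0$ these are the familiar conditions $\gamma\ge1+1/(2\beta)$ and $\beta\ge1/4$. Note that $q=0$ forces $p>1/2$. This explains why only the first two rows of the table appear in the classical theory.

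**Remark:** The rates (3.4) also hold over the ellipsoid $\sum j^{2p-1}x_j^2\le1$. The lower bounds use only points of $\Sigma$ supported on one block, and these lie in the ellipsoid. For $\mathcal P_K$ and $\mathcal F_\gamma$, the upper bounds need only $\|x_{[l]}\|\le2^{-l\beta}$, if the pilot is formed by projecting each block onto this ball.

## 4. Integral functionals and long memory

The further rows of Table 3.1 arise for ordinary functionals when the noise has long memory. Let $\psi_j$ $(j\ge1)$ be the Haar wavelets on $[0,1]$, numbered so that $\psi_{2^l+i}$ is supported on $[i2^{-l},(i+1)2^{-l})$. Put
$$f_x=\sum_jj^{q/2}x_j\psi_j.$$
Then $\|f_x\|_2=\|x\|$ and $\|f_x\|_\infty\le\|x\|_*$. The constraint (1.2) says that the $j$th Haar coefficient is at most $j^{-\beta-1/2}$ in absolute value, which is a dyadic Hölder condition of order $\beta$. It implies $|f_x|\le R$, where $R=(1-2^{-\beta})^{-1}$.

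**Theorem 3:** *Let $q\le0$, let $\phi$ be infinitely differentiable, and let $T(x)=\int_0^1\phi(f_x(t))\,dt$. Let $K$ be the degree of $\phi$ on $[-R,R]$, with $K=\infty$ if $\phi$ is not a polynomial there. If $K\ge2$, then*
$$r(T)\asymp\sigma^{\min(1,\ \min_{2\le k\le K}a_k)}.$$

**Example 1:** Consider the model of Wang (1996),
$$Y(t)=\int_0^tf(s)\,ds+\sigma W_H(t),\qquad t\in[0,1],\tag{4.1}$$
where $W_H$ is fractional Brownian motion with $1/2\le H<1$. The variance of $\int_0^1g\,dW_H$ is equivalent to the squared Sobolev norm of $g$ of order $1/2-H$. Since $|1/2-H|<1/2$, this is equivalent to $(\int g)^2+\sum j^{1-2H}\langle g,\psi_j\rangle^2$ (Triebel (2010), Chapter 2). Enlarging the noise covariance can only increase a minimax risk. Hence (4.1), with $f=f_x$ and $x\in\Sigma$, has the same rates as (1.1) with
$$q=1-2H,\qquad p=\beta+1-H.$$
For $H=1/2$, all the functionals in Theorem 3 have the rate of $\int f^2$. For $H=3/4$ and $\beta=1/48$, the optimal rates are $\sigma$ for $\int f^2$, $\sigma^{3/5}$ for $\int f^3$, and $\sigma^{4/7}$ for $\int f^4$ and $\int e^f$. As $H$ and $\beta$ vary, the single functional $\int e^f$ shows all of the elbows.

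## 5. More dimensions than observations

Suppose now that we have $N$ independent observations from a normal distribution on $\mathbb R^d$, with identity covariance and mean $x$ of Euclidean length $|x|\le1$. Thus $\sigma^2=1/N$. Write $r_{d,N}$ for the corresponding minimax risk, and define $\mathcal P_K$ with the Euclidean norm.

The mean itself cannot be estimated consistently unless $N/d\to\infty$. Which functionals remain estimable? For a recent discussion of this regime, see Maleki *et al* (2026, Section 4.4).

**Theorem 4:** *With constants depending only on $K$,*
$$r_{d,N}(\mathcal P_K)^2\asymp\min\Big\{1,\ \frac1N+\frac{d^{K-1}}{N^K}\Big\}.$$
*In particular, the risk tends to zero if and only if $N/d^{1-1/K}\to\infty$.*

The upper bound is the usual variance calculation for an unbiased estimator. The content of the theorem is that no estimator does better.

Let $M_0=1,M_1,M_2,\dots$ be a positive log-convex sequence. Let $\mathcal C_M$ consist of the smooth functions on $\mathbb R^d$ whose directional derivatives satisfy $|\partial_e^jT(x)|\le M_j$ for all $j\ge0$, $|e|=1$ and $|x|\le1$. The class is called quasi-analytic if $\sum M_{j-1}/M_j=\infty$.

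**Theorem 5:** *(i) If $\mathcal C_M$ is quasi-analytic, then for every $\varepsilon>0$ there are $K$ and $C$, not depending on $d$, such that $r_{d,N}(\mathcal C_M)\le\varepsilon$ whenever $N\ge Cd^{1-1/K}$.*

*(ii) Otherwise, for every $C$ there is $\varepsilon>0$ such that $r_{d,N}(\mathcal C_M)\ge\varepsilon$ whenever $d\ge23$ and $N\le Cd$.*

## 6. A functional for which polynomial estimators fail

Estimators of degree $K$ attain the rate of the class $\mathcal P_K$. They need not attain the rate of each member.

Take $q=0$. For $n=1,2,4,\dots$, arrange the coordinates $n^3\le j<2n^3$ of $x$ as an $n\times n\times n$ array $X_n$. Put
$$\tau(X,Y,Z,W)=\sum X_{abc}Y_{ab'c'}Z_{a'bc'}W_{a'b'c},\qquad T_\diamond(x)=\sum_n\tau(X_n,X_n,X_n,X_n),\tag{6.1}$$
where the first sum is over all six indices. The form $\tau$ is the tensor invariant of the complete graph on four vertices; see Kunisky *et al* (2024) for such invariants in statistics. We shall see that $T_\diamond\in\mathcal P_4$.

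**Theorem 6:** *Let $p>1/2$ and $p\ne5/9$. Then*
$$r(T_\diamond)\asymp\sigma+\sigma^{(12p-6)/(3p-1)}.$$
*Every estimator which is a polynomial of degree at most $D$ in $y$ has maximum risk at least*
$$cD^{-1}\sigma^{(16p-8)/(4p-1)},$$
*with $c$ not depending on $D\ge1$. A quartic estimator has maximum risk $O(\sigma+\sigma^{(16p-8)/(4p-1)})$.*

For $5/9<p<7/12$ the rate $\sigma$ is therefore attainable, but not by polynomials, even of degree $\sigma^{-o(1)}$. The lower bounds use the spiked tensor model of Richard and Montanari (2014). Detection in that model is conjectured to be computationally hard in the relevant range, which suggests that no fast algorithm attains the optimal rate. We prove only the statement about polynomials.

## 7. Proofs

We use three standard facts.

**(a)** If $X$ is $n^{-1/2}$ times the centered sum of $n$ independent $\pm1$ variables, then $Ee^{sX^2}\le(1-2s)^{-1/2}$ for $0\le s<1/2$. This follows from Hoeffding's lemma by Gaussian integration.

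**(b)** For an array $G$ of order $k$ and side $n$, let $\|G\|_{\rm op}$ be the maximum of $\langle G,u_1\otimes\cdots\otimes u_k\rangle$ over unit vectors. If $G$ is standard Gaussian, then $\|G\|_{\rm op}$ has mean at most $k\sqrt n$ and variance at most $1$. These are the Sudakov–Fernique and Poincaré inequalities.

**(c)** Suppose that the laws of the data under two priors $\pi_0,\pi_1$ are at total variation distance $\eta$, and that
$$\eta+\pi_0(T>a)+\pi_1(T<a+2\lambda)\le1/2.$$
Then the minimax risk is at least $\lambda/2$. Indeed, the test $\{\hat T>a+\lambda\}$ shows that the two probabilities of $|\hat T-T|\ge\lambda$ have sum at least $1/2$.

### Proof of Proposition 2.1

By (2.1) and (2.2), $B(x,\dots,x)=\sum_{\mathbf l}B(x_{[l_1]},\dots,x_{[l_k]})$, and the term with index $\mathbf l$ is at most $2^{-\beta|\mathbf l|}$ in absolute value. The terms with $2^{-\beta\max l_i}<\sigma$ contribute $O(\sigma)$ to the bias. Every other omitted term has $\kappa(\mathbf l_J)>1$ for some $J$.

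The random error of a retained term is a sum over nonempty $J\subset\{1,\dots,k\}$. The summand $\xi_{\mathbf l,J}$ has noise in the slots $J$ and signal in the others. We bound the contribution of each $J$, to the bias and to the random error, in turn.

*Case I: $|J|=1$,* say $J=\{1\}$. The inequality $\kappa(l_1)>1$ requires $p>1/2$ and $2^{l_1(p-1/2)}>1/\sigma$. So the omitted terms contribute $O(\sigma^{a_1})$.

Fix $l_2,\dots,l_k$. The vectors $j^{-q/2}e_j$ are orthonormal in $\mathcal H$. By (2.2) and Bessel's inequality, the sum of $\xi_{\mathbf l,J}$ over the retained $l_1$ has standard deviation at most
$$C\sigma\,2^{-\beta(l_2+\cdots+l_k)}\max\{2^{l_1q/2}:\kappa(l_1)\le1\}.$$
Summing over $l_2,\dots,l_k$ gives $O(\sigma)$ if $q\le0$. If $q>0$, then $p>1/2$, and the sum is $O(\sigma^{1-q/(2p-1)})=O(\sigma^{a_1})$.

*Case II: $|J|=m\ge2$.* The second moment of $\xi_{\mathbf l,J}$ is unchanged if the Gaussian variables are replaced by independent signs. A sign vector on $I_l$ has $\|\cdot\|_*\le C2^{l(q+1)/2}$. Condition on all noise slots but one of highest level, and apply Bessel's inequality in that slot. Since $(q+1)/2=p-\beta$, we obtain
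$$(E\xi_{\mathbf l,J}^2)^{1/2}\le C\,2^{-\beta|\mathbf l|}\kappa(\mathbf l_J).$$
Retained terms have $\kappa(\mathbf l_J)\le1$, and terms omitted because of $J$ have $\kappa(\mathbf l_J)>1$. After summing over the levels outside $J$, both contributions are therefore bounded by a multiple of
$$S=\sum_{\mathbf l=(l_1,\dots,l_m)}2^{-\beta|\mathbf l|}\min\{1,\kappa(\mathbf l)\}.$$

Put $s=|\mathbf l|$, $t=\max l_i-s/m\ge0$ and $b=p-1/(2m)$. Then $\kappa(\mathbf l)=\sigma^m2^{bs-t/2}$. Every $l_i$ is within $mt$ of the maximum, so at most $(mt+1)^m$ vectors have given values of $s$ and $t$. For given $s$, the possible values of $t$ differ by integers. As $\min(1,\kappa)\le\kappa^\vartheta$ for $0<\vartheta\le1$, the part of $S$ with $|\mathbf l|=s$ is at most
$$C_\vartheta\,2^{-\beta s}(\sigma^m2^{bs})^\vartheta.\tag{7.1}$$

If $a_m>1$, then $b<m\beta$, and $\vartheta=1/m$ gives $S=O(\sigma)$. If $a_m\le1$, then $b\ge m\beta>\beta$. Use $\vartheta=1$ when $\sigma^m2^{bs}\le1$, and $\vartheta=\beta/(2b)$ otherwise. Both geometric series are dominated by their terms at the boundary, so $S=O(\sigma^{m\beta/b})=O(\sigma^{a_m})$. ∎

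### Proof of Theorem 1

The first bound follows from Proposition 2.1.

For the second, form two independent observations at noise level $\sigma\sqrt2$. Let $\tilde x\in\Sigma$ be the first one, clipped coordinatewise to $[-j^{-p},j^{-p}]$. Then $w=x-\tilde x$ satisfies
$$|w_j|\le\min(2j^{-p},\ \sigma\sqrt2\,|z'_j|),\tag{7.2}$$
with $z'_j$ standard normal. By Minkowski's inequality and $q>-1$, the $L^s$ norm of $\|w\|^2$, for any $s\ge1$, is at most
$$C_s\sum j^q\min(j^{-2p},\sigma^2)\le C_s'\sigma^{2\beta/p}.$$

Taylor's formula gives
$$\Big|T(x)-\sum_{k=0}^K\frac1{k!}D^kT(\tilde x)(w,\dots,w)\Big|\le\|w\|^\gamma,$$
and the right side has $L^2$ norm $O(\sigma^{\gamma\beta/p})$. Given $\tilde x$, the forms $D^kT(\tilde x)$ are known and tame, and $w/2\in\Sigma$. Subtracting $\tilde x$ from the second observation and halving gives an observation of $w/2$. Apply Proposition 2.1 conditionally on $\tilde x$. ∎

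### Proof of Lemma 3.1

Put $\mu=A/\sigma$. It suffices to treat equality in (3.3), because rescaling and adding noise give the other cases with the same form.

*Step 1: the likelihood ratio.* Regard $G$ as part of the data. Let $w_i=\mu v_i+z_i$ be the rescaled observations of the last group. The density of $w_i$ given $v_i$, relative to its law under $H_0$, is $1+v_i\tanh\mu w_i$. Put $t=E_0\tanh^2\mu w_i$. Since $\tanh\mu w_i=E_0(v_i\mid w_i)$, and $\tanh$ is odd and $1$-Lipschitz,
$$t=E_0(v_i\tanh\mu w_i)=E\tanh(\mu^2+\mu z_i)\le\mu^2.$$
The likelihood ratio of $(G,y)$ is
$$L=E_0\Big[\prod_{i=1}^n\big(1+\operatorname{sgn}\langle G_i,\theta\rangle\tanh\mu w_i\big)\ \Big|\ G,y\Big].$$

Let $u,u'$ be two independent draws from the posterior of the first $k-1$ groups, given their observations, and let $\theta,\theta'$ be the corresponding tensors. Under $H_0$ they are independent of $(G,w)$. Integrating first over $G$ and $w$, we get
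$$E_0L^2=E\Big(1+\frac{2t}\pi\arcsin\langle\theta,\theta'\rangle\Big)^n\le E\exp\Big(nt\prod_{s=1}^{k-1}|Q_s|\Big),$$
where $Q_s=n^{-1}\langle u^{(s)},u'^{(s)}\rangle$. Each $Q_s$ is distributed as the average $Q$ of $n$ independent signs with mean $t$. The arithmetic-geometric mean inequality and the convexity of the exponential give
$$E_0L^2\le E\exp(nt|Q|^{k-1}).\tag{7.3}$$

*Step 2: the second moment.* Put $X=\sqrt n(Q-t)$. Suppose that $k\ge3$. Either $|Q|\le2t$, or $|Q|^{k-1}\le Q^2\le4(Q-t)^2$. Hence, by (a) and (3.3),
$$E_0L^2\le\exp(2^{k-1}nt^k)\,Ee^{4tX^2}\le\exp(2^{k-1}nt^k)(1-8t)^{-1/2}\le1.01.$$
If $k=2$, put $s=t\sqrt n\le10^{-3}$. Then $nt|Q|\le s^2+s(1+X^2)/2$, and (a) gives the same bound.

So the two laws of $(G,y)$ are at total variation distance at most $0.05$. As $G$ has the same law under both, this distance equals $E\eta(G)$, where $\eta(G)$ is the distance between the laws of $y$ given $G$.

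*Step 3: separation and choice of $G$.* The variables $g_i=\langle G_i,\theta\rangle$ are independent standard normal, and
$$U:=\frac{P_G(x)}{(A\sqrt n)^k}=\frac1n\sum v_ig_i.$$
Under $H_0$, $U$ has mean $0$ and variance $1/n$. Under $H_1$, it has mean $\sqrt{2/\pi}$ and variance $(1-2/\pi)/n$. By Chebyshev's inequality,
$$P_0(U>0.2)+P_1(U<0.6)\le35/n\le0.05.$$
By Markov's inequality,
$$\eta(G)+P_0(U>0.2\mid G)+P_1(U<0.6\mid G)\le1/2$$
with probability at least $0.8$. By (b), $\|G\|_{\rm op}\le2k\sqrt n$ with probability at least $1/2$.

Fix a $G$ with both properties. By (c), the minimax risk for $P_G$ is at least $0.1(A\sqrt n)^k$. Also, $P_G/(2k)$ is the diagonal of a $k$-linear form of norm at most $1$. Take $B$ to be its symmetrization. ∎

### Proof of Lemma 3.2

The Gilbert–Varshamov bound gives a set $V$ with $|V|\ge e^{n/8}$ and Hamming distances at least $n/4$. Let $v$ be uniform on $V$, with posterior probabilities $\pi_v(y)$. The mutual information between $v$ and $y$ is at most $nA^2/(2\sigma^2)\le n/32$. By Fano's inequality,
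$$E\max_v\pi_v(y)\le\frac{n/32+\log2}{n/8}\le\frac12.$$
The Bayes mean squared error for $s_v$ is $1-E(\sum\pi_vs_v)^2$. Its average over independent uniform signs $s_v$ is $1-E\sum\pi_v^2\ge1/2$. So some choice of signs has the required property. ∎

### Proof of Theorem 2

The formula for $a_*$ follows from $(2kp-1)/k^2=p^2-(p-1/k)^2$. The upper bounds are Theorem 1. We prove four lower bounds, using that $\|u\|\asymp2^{lq/2}|u|$ for $u$ supported on $I_l$.

(i) The functional $x_1$ has risk at least $c\sigma$.

(ii) Let $p>1/2$. Take the largest $l$ for which $A=\sigma2^{-l/2}\le2^{-(l+1)p}$. The points $0$ and $A1_{I_l}$ of $\Sigma$ are at Euclidean distance $\sigma$. The functional $2^{-l/2}\sum_{I_l}j^{q/2}x_j$ belongs to $\mathcal P_1$, and it changes between them by a quantity of order $\sigma2^{lq/2}\asymp\sigma^{a_1}$. Apply (c).

(iii) Let $k\ge2$ and $2kp>1$. For each $l$ with $n_l=\lfloor2^l/k\rfloor\ge700$, place the form $B_l$ of Lemma 3.1 on $kn_l$ coordinates of $I_l$. Put
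$$T(x)=c\sum_l2^{lqk/2}B_l(x_{[l]},\dots,x_{[l]}).$$
For $k\ge2$, the Cauchy–Schwarz inequality gives $\sum_l\prod_i\|u_{i,[l]}\|\le\prod_i\|u_i\|$. So $T\in\mathcal P_k$ when $c$ is small.

Given $\sigma$, take the largest $l$ for which
$$A=10^{-3/2}\sigma n_l^{-1/(2k)}\le2^{-(l+1)p}.$$
Then $A\asymp2^{-lp}$ and $2^{l(p-1/(2k))}\asymp1/\sigma$. Setting all other coordinates equal to zero, Lemma 3.1 gives
$$r(T)\ge c\big(2^{l(q+1)/2}A\big)^k\asymp2^{-lk\beta}\asymp\sigma^{a_k}.$$

This proves the assertions about polynomials. Multiplying a member of $\mathcal P_k$ by a smooth cutoff in $\|x\|^2$, equal to $1$ on $\Sigma$, and by a small constant gives a member of $\mathcal F_\gamma$. Hence $r(\mathcal F_\gamma)\ge c\sigma^{\min(1,a_*)}$.

(iv) Take $A=\sigma/4$ and the largest $l$ with $A\le2^{-(l+1)p}$. Apply Lemma 3.2 on $I_l$. Let $2\rho$ be the least distance in $\mathcal H$ between the points $Av$, so that $\rho\asymp\sigma2^{l(q+1)/2}\asymp\sigma^{\beta/p}$. Let $\chi$ be smooth and supported in $(-1,1)$, with $\chi(0)=1$. Put
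$$T(x)=c\rho^\gamma\sum_{v\in V}s_v\,\chi(\|x-Av\|^2/\rho^2).$$
The summands have disjoint supports, so $\|D^jT\|\le Cc\rho^{\gamma-j}$ for $j\le K+1$. The bounds for $j=K$ and $j=K+1$ give the Hölder condition, and $T\in\mathcal F_\gamma$ for small $c$. Since $T(Av)=c\rho^\gamma s_v$, we have $r(T)\ge c'\sigma^{\gamma\beta/p}$. ∎

### Proof of Theorem 3

*Upper bound.* Use the pilot $\tilde x$ from the proof of Theorem 1. The forms
$$\int\phi^{(k)}(f_{\tilde x})\,f_{u_1}\cdots f_{u_k}$$
are tame up to a constant factor, and they vanish for $k>K$. The remainder after $K'$ terms of the Taylor expansion is at most $C\|w\|_*^{K'+1}$.

By (7.2), the $L^s$ norm of $\|w\|_*$ is at most
$$C_s\sum_l2^{-l\beta}\min\big(1,\ \sigma2^{lp}\sqrt{l+1}\big)\le C'_s\sigma^{\beta/(2p)},$$
where we used $\min(1,a)\le a^{\beta/(2p)}$. With $K'\ge2p/\beta$, the remainder is $O(\sigma)$ in $L^2$. Now apply Proposition 2.1, noting that $a_1\ge1$ because $q\le0$.

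*Lower bound.* We use moment matching, as in Lepski *et al* (1999). Fix a finite $k$ with $2\le k\le K$. There is $t_0\in(-R,R)$ with $\phi^{(k)}(t_0)\ne0$. For suitable $l_0$ and $|c_0|\le1$, the function
$$f_0=c_0\sum_{i<l_0}2^{-i(\beta+1/2)}\psi_{2^i}$$
equals $t_0$ on $[0,2^{-l_0})$.

Let $l\ge l_0$. For the $2^{l-l_0}$ indices $j\in I_l$ whose wavelets are supported in this interval, put
$$\omega_j=2^{-l/2}\psi_j+2^{-(l+1)/2}\psi_{2j}.$$
This function takes the values $2,0,-1,-1$ on the four quarters of the support of $\psi_j$. With $h=4^{-\beta-1/2}2^{-l\beta}$, every function
$$f=f_0+h\sum_j\xi_j\omega_j,\qquad0\le\xi_j\le1,$$
corresponds to a point of $\Sigma$. For these functions,
$$T=\text{const}+2^{-l}\sum_j\Phi(h\xi_j),\qquad\Phi(s)=\tfrac14\big[\phi(t_0+2s)+\phi(t_0)+2\phi(t_0-s)\big].$$
Note that $\Phi^{(k)}(0)=\frac14(2^k+2(-1)^k)\phi^{(k)}(t_0)\ne0$. Taking $l=l_0$ shows that $T$ is smooth and nonconstant on a fixed segment in $\Sigma$. Hence $r(T)\ge c\sigma$.

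Suppose now that $a_k<1$. Let $\nu_0,\nu_1$ be the laws of $b/k$, where $b$ is binomial $(k,1/2)$ conditioned to be even or odd. The mean value theorem for differences gives, for smooth $F$,
$$\int F\,d(\nu_0-\nu_1)=2^{1-k}(-k)^{-k}F^{(k)}(\xi)\quad\text{for some }\xi\in[0,1].\tag{7.4}$$
Under the two priors, let the $\xi_j$ be independent with law $\nu_0$ or $\nu_1$.

The data reduce to independent variables $N(\mu_j\xi_j,1)$, where $\mu_j\le\mu:=C2^{-lp}/\sigma$. Suppose that $\mu\le1$. Relative to $N(0,1)$, the two mixture densities at a point $w$ are at least $e^{-|w|-1/2}$. By (7.4), they differ by at most $C\mu^k(1+|w|)^ke^{|w|}$. So the chi-square distance for one $j$ is at most $C\mu^{2k}$.

Take the least $l$ with $2^l\mu^{2k}\le c_1$, where $c_1$ is a small constant. Then the two laws of the data are at total variation distance at most $1/4$, and $h^k\asymp\sigma^{a_k}$.

By (7.4), the prior means of $T$ differ by at least $ch^k$. The prior standard deviations are $O(h2^{-l/2})$. Now $a_k<1$ implies $(k-1)\beta<(q+1)/2\le1/2$, so these are $o(h^k)$. Chebyshev's inequality and (c) give $r(T)\ge c\sigma^{a_k}$. ∎

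### Proof of Theorem 4

Estimate $B_k(x,\dots,x)$ by $B_k(y^{(1)},\dots,y^{(k)})$. An $m$-linear form on $\mathbb R^d$ of norm at most $1$ has squared coefficients with sum at most $d^{m-1}$, because the sum over one index is at most $1$. So a term with noise in $m$ slots has second moment at most $Cd^{m-1}/N^m$. This is geometric in $m$, and is largest at $m=1$ or $m=K$. Also, the estimator $0$ has risk at most $K$.

Conversely, $x_1$ has risk at least $cN^{-1/2}$. This suffices if $K=1$ or $d<700K$. Otherwise apply Lemma 3.1 with
$$k=K,\qquad n=\lfloor d/K\rfloor,\qquad A=\min\big(d^{-1/2},\ 10^{-3/2}\sigma n^{-1/(2K)}\big).\qquad∎$$

### Proof of Theorem 5

(i) Consider the smooth functions $g$ on $[-1,1]$ for which the norm $\sup_j\|g^{(j)}\|_\infty/M_j$ is finite. By the Arzelà–Ascoli theorem, the unit ball is compact in $C^\infty[-1,1]$. By the Denjoy–Carleman theorem (Hörmander (1990), Section 1.3), a member whose derivatives all vanish at $0$ is identically zero. By compactness, there is $K$ such that $|g(1)|\le\varepsilon/2$ for every member of the unit ball with $g(0)=\dots=g^{(K)}(0)=0$.

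Extend $g\mapsto g(1)$ from the subspace defined by these equations to the whole space, with norm at most $\varepsilon/2$, by the Hahn–Banach theorem. The extension differs from $g(1)$ by a linear combination of $g(0),\dots,g^{(K)}(0)$. So there are numbers $c_j$ such that, on the unit ball,
$$\Big|g(1)-\sum_{j=0}^Kc_jg^{(j)}(0)\Big|\le\varepsilon/2.$$

Apply this to $g(t)=T(tx)$. Then $T$ is within $\varepsilon/2$ of the polynomial $\sum c_jD^jT(0)(x,\dots,x)$ for $|x|\le1$. By polarization, the norms of its forms are bounded independently of $d$ and $T$. Theorem 4 completes the proof.

(ii) Put $\rho=\min(1/2,\ 1/(8\sqrt C))$ and $A=2\rho/\sqrt d$. Then $A\le\sigma/4$. The points $Av$ of Lemma 3.2, with $n=d$, lie in the unit ball and are at least $2\rho$ apart.

We need a bump function whose bounds do not depend on $d$. For a nonincreasing summable sequence $b_0,b_1,\ldots>0$, there is a smooth probability density supported in an interval of length $\sum b_i$, whose $j$th derivative is at most $2^j/(b_0\cdots b_j)$ in absolute value (Hörmander (1990), Theorem 1.3.5). Take $b_0$ small and $b_i=\min(b_0,\ 18M_{i-1}/M_i)$. After translating and normalizing, we get a function $g$ supported in $(-\rho^2,\rho^2)$, with
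$$g(0)=1,\qquad|g^{(j)}|\le C_19^{-j}M_j.$$

For a unit vector $e$,
$$\partial_e^j\,g(|x|^2)=\sum_{i\le j/2}\frac{j!}{i!\,i!\,(j-2i)!}\ i!\ g^{(j-i)}(|x|^2)\,(2\langle x,e\rangle)^{j-2i}.$$
The multinomial coefficients have sum at most $3^j$, while $9^{-(j-i)}\le3^{-j}$, and $|2\langle x,e\rangle|\le1$ on the support. Since $M_{i-1}/M_i$ is nonincreasing and summable, $iM_{i-1}/M_i\to0$, and so $i!\le C_2M_i$. Log-convexity gives $M_iM_{j-i}\le M_j$. Hence the derivative is at most $C_1C_2M_j$ in absolute value.

It follows that $T(x)=(C_1C_2)^{-1}\sum_vs_vg(|x-Av|^2)$ belongs to $\mathcal C_M$. By Lemma 3.2, its risk is at least $(\sqrt2\,C_1C_2)^{-1}$. ∎

### Proof of Theorem 6

Write $|\cdot|$ for the Euclidean norm of an array. We first show that
$$|\tau(X,Y,Z,W)|\le\|X\|_{\rm op}\,|Y|\,|Z|\,|W|.\tag{7.5}$$
This is an analogue of the counting lemma for graph limits. For fixed $a',b',c'$, the sum over $a,b,c$ is at most $\|X\|_{\rm op}|Y_{\cdot b'c'}||Z_{a'\cdot c'}||W_{a'b'\cdot}|$. The sum of the last three factors over $a',b',c'$ is the trace of a product of three matrices with Frobenius norms $|Y|,|Z|,|W|$, which proves (7.5). By symmetry, the operator norm may be placed on any argument. In particular $T_\diamond\in\mathcal P_4$.

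*Upper bounds.* On $\Sigma$ we have $|X_n|\le R_n:=n^{-3\beta}$. If $\sigma\sqrt n>R_n$, estimate the $n$th term of (6.1) by $0$. Otherwise plug in the array $\hat X_n$ that satisfies the constraints (1.2) and is nearest to the observed array in $\|\cdot\|_{\rm op}$. By (b), $\|\hat X_n-X_n\|_{\rm op}$ has $L^2$ norm $O(\sigma\sqrt n)$. Changing one argument at a time in (7.5), the total risk is at most
$$C\sum_n\min(R_n^4,\ \sigma\sqrt n\,R_n^3).$$
Here $n$ runs over powers of $2$, and $\sqrt nR_n^3=n^{5-9p}$. The sum is $O(\sigma)$ if $p>5/9$, and $O(\sigma^{(12p-6)/(3p-1)})$ if $p<5/9$.

For the quartic estimator, evaluate $\tau$ at four independent observations in the blocks with $\sigma^4n^3\le R_n^4$, omit the other blocks, and condition on $y$. Consider a term with noise in $m$ slots. Each pair of these slots shares an index, which contributes a factor $n$ to the second moment. The contraction of the other $4-m$ arrays has norm at most $R_n^{4-m}$. So the standard deviation is at most
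$$C\sigma^mn^{m(m-1)/4}R_n^{4-m}\le C\sigma R_n^3(\sigma n/R_n)^{m-1}\le C(\sigma R_n^3+\sigma^4n^3).$$
The total risk is at most $C\sigma+C\sum_n\min(R_n^4,\sigma^4n^3)$, which is $O(\sigma+\sigma^{(16p-8)/(4p-1)})$.

*Lower bounds.* The term $n=1$ is $x_1^4$, so $r(T_\diamond)\ge c\sigma$.

Now test $x=0$ against $X_n=A\,u\otimes v\otimes w$, where $u,v,w$ are independent uniform sign vectors and all other coordinates vanish. Under this prior $T_\diamond=A^4n^6$. Let $L$ be the likelihood ratio, and $L_D$ its projection in $L^2(P_0)$ onto the polynomials of degree at most $D$. Let $\mu=A/\sigma$, and let $S_1,S_2,S_3$ be independent sums of $n$ uniform signs. The Hermite expansion of $L$ (see Kunisky *et al* (2019)) gives
$$E_0L^2=E\exp(\mu^2S_1S_2S_3),\qquad E_0L_D^2=\sum_{m=0}^D\frac{\mu^{2m}(ES_1^m)^3}{m!}.$$

Suppose that $E_0L^2\le2$, and that $\hat T$ has maximum risk $r$. Then its mean under the prior satisfies $|E_0(\hat TL)|\le\sqrt2\,r$. Hence
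$$A^4n^6\le(1+\sqrt2)\,r.\tag{7.6}$$
If $\hat T$ has degree at most $D$, the same conclusion follows from $E_0L_D^2\le2$.

First take $\mu^2=1/(2n^2)$. Since $|S_1S_2S_3|\le n(S_1^2+S_2^2)/2$, fact (a) gives $E_0L^2\le2$. The largest $n$ with $A\le(2n^3)^{-p}$ has order $\sigma^{-1/(3p-1)}$. So (7.6) gives
$$r\ge c\sigma^4n^2\asymp\sigma^{(12p-6)/(3p-1)}.$$

Next take $\mu^2=1/(2en^{3/2}\sqrt D)$. Since $|ES_1^m|\le(mn)^{m/2}$ and $m!\ge(m/e)^m$, the $m$th term of $E_0L_D^2$ is at most $2^{-m}$. Take the largest $n$ with $\sigma n^{-3/4}\le(2n^3)^{-p}$. Then the prior lies in $\Sigma$, and $n^3\asymp\sigma^{-4/(4p-1)}$. So (7.6) gives
$$r\ge c\sigma^4n^3/D\asymp D^{-1}\sigma^{(16p-8)/(4p-1)}.\qquad∎$$

## REFERENCES

1. Bickel, P.J. and Ritov, Y. (1988) Estimating integrated squared density derivatives: sharp best order of convergence estimates, *Sankhyā A*, **50**, 381-393.

2. Birgé, L. and Massart, P. (1995) Estimation of integral functionals of a density, *Ann. Statist.*, **23**, 11-29.

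3. Donoho, D.L. and Nussbaum, M. (1990) Minimax quadratic estimation of a quadratic functional, *J. Complexity*, **6**, 290-323.

4. Fan, J. (1988) Nonparametric estimation of quadratic functionals in Gaussian white noise, *Technical Report 166*, Department of Statistics, University of California, Berkeley.

5. Fan, J. (1991) On the estimation of quadratic functionals, *Ann. Statist.*, **19**, 1273-1294.

6. Hörmander, L. (1990) *The Analysis of Linear Partial Differential Operators I*, 2nd ed., Springer-Verlag.

7. Ibragimov, I.A., Nemirovskii, A.S. and Khas'minskii, R.Z. (1986) Some problems on nonparametric estimation in Gaussian white noise, *Theory Probab. Appl.*, **31**, 391-406.

8. Kerkyacharian, G. and Picard, D. (1996) Estimating nonquadratic functionals of a density using Haar wavelets, *Ann. Statist.*, **24**, 485-507.

9. Koltchinskii, V. and Zhilova, M. (2021) Efficient estimation of smooth functionals in Gaussian shift models, *Ann. Inst. H. Poincaré Probab. Statist.*, **57**, 351-386.

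10. Kunisky, D., Moore, C. and Wein, A.S. (2024) Tensor cumulants for statistical inference on invariant distributions, arXiv:2404.18735.

11. Kunisky, D., Wein, A.S. and Bandeira, A.S. (2019) Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio, arXiv:1907.11636.

12. Lepski, O., Nemirovski, A. and Spokoiny, V. (1999) On estimation of the $L_r$ norm of a regression function, *Probab. Theory Related Fields*, **113**, 221-253.

13. Maleki, A., Sen, S., Balakrishnan, S. *et al* (2026) High-dimensional statistics: reflections on progress and open problems, arXiv:2605.05076.

14. Nemirovski, A. (2000) Topics in non-parametric statistics, *Lecture Notes in Math.*, **1738**, 85-277, Springer-Verlag.

15. Richard, E. and Montanari, A. (2014) A statistical model for tensor PCA, *Advances in Neural Information Processing Systems*, **27**.

16. Sherstov, A.A., Storozhenko, A.A. and Wu, P. (2021) An optimal separation of randomized and quantum query complexity, *Proc. 53rd ACM Symp. Theory of Computing*.

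17. Tal, A. (2020) Towards optimal separations between quantum and randomized query complexities, *Proc. 61st IEEE Symp. Foundations of Computer Science*.

18. Triebel, H. (2010) *Bases in Function Spaces, Sampling, Discrepancy, Numerical Integration*, European Mathematical Society.

19. Wang, Y. (1996) Function estimation via wavelet shrinkage for long-memory data, *Ann. Statist.*, **24**, 466-484.
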